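# The Price of Affine Interpolation in Bézier Reachable Polytopes: Sharp Bounds for Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bézier reachable polytope certifies a pair of states by testing one curve between them, chosen as an affine function of the pair. We ask by what factor the set of connectable pairs must be shrunk to fit inside the polytope of the best affine choice. For a double integrator in $\mathbb R^m$ with a box input constraint and exact tracking, we determine the worst case of this factor, over constraints and curve orders, up to absolute constants. It is $\Theta(m)$ for general polytopic state constraints. When position and velocity are constrained separately and the velocity set is symmetric, it is $\Theta(m^{3/4})$. It falls to $\Theta(\sqrt m)$ if the position set is also symmetric, and to at most $2$ if both sets are axis-aligned boxes. The exponent $3/4$ is particular to the double integrator: under separate constraints with symmetric derivative bounds, the worst case is $1$ for a single integrator and $\Theta(m)$ for every fixed longer chain.

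## I. Introduction

In a layered control architecture, the decision layer needs a quick test of whether the layers below it can move the system between two given states. The Bézier reachable polytopes of Csomay-Shanklin and Ames [1] provide such a test. State and input constraints become linear inequalities on control points, and a pseudoinverse expresses the control points in terms of the two states. The result is an explicit system of inequalities in the states alone.

At the smallest admissible curve order, the two states determine the curve and the substitution loses nothing. At higher orders many curves join the same states, and only one of them is tested. The connectable pairs then form a *projection* of the control point polytope, while the certified pairs form a *section* of it. Replacing the pseudoinverse by another least squares solution, as [1] allows, gives another section. Fixed-time minimum-snap and linear-quadratic steering [2], [3] also depend affinely on their boundary conditions. Planners that keep the control points as decision variables [4] avoid this restriction, at the cost of solving an optimization problem. We ask how much the best section can miss.

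Earlier work studies the conservatism of control point bounds [5] and the exact reachable sets of integrators without state constraints [6]. The gap between affine and nonlinear selection is known in static problems, including control allocation [7] and adjustable robust optimization [8], [9]. For symmetric bodies it is measured by projection constants, which are at most the square root of the dimension [10] and reach that order on subspaces built from Hadamard matrices [11]. We use these ideas, together with John's theorem [12] and a decomposition from real interpolation theory [13]. The static results do not account for the dynamics, which restrict the sections that can arise and allow braking distance to be traded against input.

This paper gives matching upper and lower bounds for integrator chains in $\mathbb R^m$, summarized below for curves of order $p$. "Separated" means that each derivative is constrained on its own, by a set that is symmetric except possibly for the position set, which we call the workspace. The main result is the third row, whose exponent lies strictly between the two static ones. To our knowledge, this loss has not been quantified before for trajectory certificates.

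| Model and state constraints | Worst-case loss | Orders at which it is attained |
|---|---|---|
| Double integrator, separated, axis-aligned boxes | between $1$ and $2$ | all |
| Double integrator, separated, symmetric workspace | $\Theta(\sqrt{\min(m,p)})$ | all |
| Double integrator, separated | $\Theta(m^{3/4})$ | $p\ge m^{3/2}$ |
| Double integrator, any polytope | $\Theta(m)$ | $p\ge5$ |
| Fixed chain length $\gamma\ge3$, separated | $\Theta(m)$ | $p\ge\gamma m$ |

## II. Background

Consider the planning model
$$q^{(\gamma)}=u,\qquad x=(q,\dot q,\dots,q^{(\gamma-1)})\in\mathbb R^n,\qquad n=\gamma m .$$

**Assumption 1.** Tracking is exact, the state constraint is a polytope $\mathcal C\subset\mathbb R^n$ with nonempty interior, and the input constraint is a cube. After rescaling time and length, the horizon is $[0,1]$ and the cube is $\mathcal U=[-1,1]^m$.

A trajectory is *admissible* if $x(t)\in\mathcal C$ for all $t$ and $u(t)\in\mathcal U$ almost everywhere. Its *boundary pair* is $z=(x(0),x(1))\in\mathbb R^{2n}$.

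**Definition 1.** The constraints are *separated* if $\mathcal C=\mathcal Q\times\mathcal V_1\times\dots\times\mathcal V_{\gamma-1}$ with $\mathcal V_k=-\mathcal V_k$. We call $\mathcal Q$ the *workspace*, and write $\mathcal V=\mathcal V_1$ when $\gamma=2$.

Let $q$ be a Bézier curve of order $p\ge2\gamma-1$ with control points $b=(b_0,\dots,b_p)$. As in [1], we expand every derivative in the Bernstein basis of degree $p$. Let $\mathcal P$ be the polytope of those $b$ whose state control points lie in $\mathcal C$ and whose input control points lie in $\mathcal U$. We assume that it is nonempty. By the convex hull property, each $b\in\mathcal P$ gives an admissible trajectory. With $D$ the linear map from control points to the boundary pair, the set of connectable pairs is
$$\mathcal R=D\mathcal P .$$

**Definition 2.** An *interpolation rule* is an affine map $\Lambda$ from boundary pairs to control points with $D\Lambda=\mathrm{id}$. Its *Bézier reachable polytope* is $\mathcal R_\Lambda=\{z:\Lambda z\in\mathcal P\}\subseteq\mathcal R$, and its *loss* is
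$$\lambda(\Lambda)=\inf\{\alpha\ge1:\ z_0+\alpha^{-1}\mathcal R\subseteq\mathcal R_\Lambda\text{ for some }z_0\}.$$
We write $\lambda^*=\inf_\Lambda\lambda(\Lambda)$.

The forward and backward reachable sets of [1] are the slices of such a polytope at a fixed initial or terminal state, with $\Lambda=D^\dagger$. If $p=2\gamma-1$, then $D$ is invertible and $\lambda^*=1$. At higher orders the choice of rule matters even in one dimension.

**Example 1.** Let $m=1$, $\gamma=2$, $p\ge4$ and $\mathcal C=[-R,R]\times[-1,1]$. The boundary pair fixes $b_0,b_1,b_{p-1},b_p$, and the Moore–Penrose inverse sets the other control points to zero. Hence
$$\ddot q(0)=-p(p-1)\big(q(0)+2\dot q(0)/p\big),$$
so every certified pair has $|q(0)+2\dot q(0)/p|\le1/(p(p-1))$. But $\mathcal R$ contains the boundary pair of every constant curve in $[-R,R]$. Therefore $\lambda(D^\dagger)\ge Rp(p-1)$, whereas Theorem 1 gives $\lambda^*\le2$.

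**Problem 1.** Determine how large $\lambda^*$ can be when the rule may be tailored to the constraints.

We will use John's theorem [12] in two forms.

- A convex body $K\subset\mathbb R^d$, suitably translated, satisfies $E\subseteq K\subseteq dE$ for an ellipsoid $E$ centered at the origin. If $K=-K$, no translation is needed and $d$ can be replaced by $\sqrt d$.
- If the smallest ellipsoid containing $K$ is the unit ball, there are unit vectors $z_k\in K$ and weights $\mu_k>0$ with $\sum\mu_kz_k=0$ and $\sum\mu_kz_kz_k^\top=I$. In particular, $\sum\mu_k=d$.

## III. Bézier Curves

Write $\Delta b_i=b_{i+1}-b_i$. In degree $p-k$, the derivative $q^{(k)}$ has control points $p(p-1)\cdots(p-k+1)\Delta^kb_i$, which we call its *difference points*. In particular,
$$b_1=q(0)+\dot q(0)/p,\qquad b_{p-1}=q(1)-\dot q(1)/p .$$
Degree elevation takes convex combinations of neighboring points, which gives the following test.

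**Property 1 (Difference Test).** Under separated constraints, $b\in\mathcal P$ whenever every $b_i$ lies in $\mathcal Q$, the difference points of $q^{(k)}$ lie in $\mathcal V_k$ for $1\le k<\gamma$, and those of $q^{(\gamma)}$ lie in $\mathcal U$.

We will obtain control points by sampling a function $W$ with Lipschitz derivative at the integers. The differences $\Delta W(i)$ and $\Delta^2W(i)$ are then weighted averages of $W'$ and $W''$. Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi(1+r)=1-3r^2+2r^3$ in between. It is continuously differentiable, with $0\le\chi\le1$, $|\chi'|\le3/2$ and $|\chi''|\le6$.

**Property 2 (Braking Profile).** For real $1\le\nu\le(p-1)/2$, the sequence $\psi_\nu(i)=(i/p)\chi(i/\nu)$ satisfies $\psi_\nu(1)=1/p$, vanishes at $i=0,p-1,p$, and obeys
$$0\le\psi_\nu\le\frac{2\nu}p,\qquad|p\Delta\psi_\nu|\le4,\qquad|p(p-1)\Delta^2\psi_\nu|\le\frac{15p}\nu .$$

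*Proof.* With $r=i/\nu$, we have $p\psi_\nu'=\chi(r)+r\chi'(r)$ and $p\psi_\nu''=(2\chi'(r)+r\chi''(r))/\nu$. All terms vanish for $r>2$, and the bounds follow from those on $\chi$. ∎

## IV. Constructing Interpolation Rules

This section proves the following upper bounds.

**Theorem 1.** *Let $\gamma=2$ and $p\ge3$, under Assumption 1.*

- *(a) For every $\mathcal C$, $\lambda^*\le4m$.*
- *(b) For separated constraints, $\lambda^*\le\min(90\,m^{3/4},\,15p)$.*
- *(c) If in addition $\mathcal Q$ is centrally symmetric, $\lambda^*\le\min(2\sqrt m,\,30\sqrt p)$.*
- *(d) If in addition $\mathcal Q$ and $\mathcal V$ are axis-aligned boxes, $\lambda^*\le2$.*

We start with a standard argument that uses only convexity, and so also applies to tightened or refined certificates. Its symmetric half is the dual form of the Kadec–Snobar theorem [10].

**Lemma 1.** *Let $\mathcal P$ be any compact convex set of control points, and let $d=\dim D\mathcal P\ge1$. Then $\lambda^*\le d$. If $\mathcal P$ is centrally symmetric, then $\lambda^*\le\sqrt d$.*

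*Proof.* It suffices to define the rule on the affine hull of $\mathcal R$, since any right inverse of $D$ can be used in complementary directions. Choose coordinates there in which the smallest ellipsoid containing $\mathcal R$ is the unit ball. Take $z_k,\mu_k$ from John's theorem, and $b^k\in\mathcal P$ with $Db^k=z_k$. Define
$$\Lambda z=\sum_k\mu_k\Big(\frac1d+\langle z_k,z\rangle\Big)b^k .$$
The coefficients sum to one, and $D\Lambda z=z$. They are nonnegative when $|z|\le1/d$, so $d^{-1}\mathcal R\subseteq\mathcal R_\Lambda$.

If $\mathcal P$ has center $b^\circ$, then $Db^\circ$ is the center of the ellipsoid. Define instead $\Lambda z=b^\circ+\sum_k\mu_k\langle z_k,z\rangle(b^k-b^\circ)$. By Cauchy–Schwarz, $\sum_k\mu_k|\langle z_k,z\rangle|\le\sqrt d\,|z|$. Thus $\Lambda z\in\mathcal P$ when $|z|\le1/\sqrt d$. ∎

To improve on this, we use the dynamics. Let $\gamma=2$ and let the constraints be separated. After translating $\mathcal Q$, choose ellipsoids with
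$$E_0\subseteq\mathcal Q\subseteq mE_0,\qquad E_1\subseteq\mathcal V\subseteq\sqrt mE_1,\qquad E_2\subseteq\mathcal U\subseteq\sqrt mE_2,$$
and let $|\cdot|_k$ be the norm with unit ball $E_k$. Given a boundary pair, define the chord and the two end velocities relative to it:
$$\ell(t)=(1-t)q(0)+tq(1),\qquad v=\dot q(0)-\dot\ell,\qquad\bar v=\dot\ell-\dot q(1).$$
These depend linearly on the pair. Time reversal preserves admissibility and exchanges $v$ with $\bar v$.

The next lemma splits $v$ linearly into a part that may persist until time $\tau$ and a part that can be removed by then. It is an instance of the fact that the quadratic $K$-functional of Hilbert norms has a linear minimizer; see [13] for background.

**Lemma 2.** *There are linear maps $A_\tau$, $\tau>0$, depending only on the constraints, such that every admissible trajectory satisfies $v\in2\mathcal V\cap\frac12\mathcal U$ and*
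$$|A_\tau v|_0\le4m/\tau,\qquad|A_\tau v|_1\le4\sqrt m,\qquad|v-A_\tau v|_2\le\tau\sqrt m. \tag{1}$$
*The same holds for $\bar v$.*

*Proof.* Let $A_\tau v$ be the minimizer over $a\in\mathbb R^m$ of
$$\Big(\frac{\tau|a|_0}{2m}\Big)^2+\Big(\frac{|a|_1}{2\sqrt m}\Big)^2+\Big(\frac{2|v-a|_2}{\tau\sqrt m}\Big)^2. \tag{2}$$
This is a quadratic form in $(a,v)$ that is positive definite in $a$, so the minimizer is linear in $v$.

Since $\dot\ell$ is an average of velocities, $v\in2\mathcal V$. For $\tau\le1$, consider $a=(q(\tau)-\ell(\tau))/\tau$. Then $\tau a\in\mathcal Q-\mathcal Q$. Also $a\in2\mathcal V$, because it is a difference of two average velocities. Taylor's formula gives
$$a-v=\frac1\tau\int_0^\tau(\tau-t)u(t)\,dt\in\frac\tau2\,\mathcal U .$$
At $\tau=1$ we have $a=0$, so $v\in\frac12\mathcal U$. For $\tau>1$, take $a=0$.

In each case all three terms of (2) are at most $1$. At the minimizer each term is therefore at most $3<4$, which implies (1). ∎

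The ellipsoids lose a factor $m$ in position but only $\sqrt m$ in input. We balance the two by braking earlier than the true constraints would require.

**Lemma 3.** *There is a linear rule $\Lambda$ with the following property. If $z$ is the boundary pair of an admissible trajectory, and the control points $b_1,b_{p-1}$ determined by $z$ lie in $2\mathcal Q$, then $z/(90m^{3/4})\in\mathcal R_\Lambda$.*

*Proof.* Put $\eta=m^{-1/4}$ and $\tau_j=2^j/(p\eta)$. Choose the integer $J\ge0$ with $2^{J+1}\le p-1<2^{J+2}$, and set
$$v_0=v,\qquad v_j=A_{\tau_j}v\quad(1\le j\le J),\qquad v_{J+1}=0 .$$
Since $\tau_{J+1}\ge1/2$, Lemma 2 gives
$$|v_j|_1\le4\sqrt m,\qquad|v-v_j|_2\le\tau_j\sqrt m\qquad(0\le j\le J+1), \tag{3}$$
and $|v_j|_0\le4m/\tau_j$ for $j\ge1$.

Let $g(r)=v$ for $r\le1$ and $g(r)=0$ for $r\ge2^{J+1}$. In between, let
$$g(r)=v_{j+1}+\chi(r/2^j)(v_j-v_{j+1})\qquad\text{on }[2^j,2^{j+1}].$$
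Put $W(r)=rg(r)/p$, and build $\bar W$ from $\bar v$ in the same way. The rule is
$$b_i=\ell(i/p)+W(i)+\bar W(p-i).$$
It is linear in $z$. It reproduces the boundary pair because $W(1)=v/p$ and $W(0)=W(p-1)=W(p)=0$, and likewise for $\bar W$. We bound its position, velocity and input in turn.

*Position.* The points $b_0,b_1,b_{p-1},b_p$ lie in $2\mathcal Q$ by hypothesis. For $i\ge2$, either $W(i)=0$ or $i\in[2^j,2^{j+1}]$ with $1\le j\le J$. In the latter case $g(i)$ is a convex combination of $v_j$ and $v_{j+1}$, so
$$|W(i)|_0\le\frac{2^{j+1}}p\cdot\frac{4m}{\tau_j}=8m\eta .$$
As $\ell(i/p)\in\mathcal Q$, all control points lie in $17m^{3/4}\mathcal Q$.

*Velocity.* By (3),
$$|pW'|_1=|g+rg'|_1\le4\sqrt m+2\cdot\tfrac32\cdot8\sqrt m=28\sqrt m .$$
As $\dot\ell\in\mathcal V$, the velocity difference points lie in $57\sqrt m\,\mathcal V$.

*Input.* By (3), $|v_j-v_{j+1}|_2\le3\tau_j\sqrt m$. On $[2^j,2^{j+1}]$ we therefore have
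$$|pW''|_2=|2g'+rg''|_2\le15\cdot2^{-j}\cdot3\tau_j\sqrt m=\frac{45\sqrt m}{p\eta},$$
and $W''=0$ outside these intervals. Adding the contribution of $\bar W$, the input difference points lie in $90m^{3/4}\mathcal U$.

Dividing by $90m^{3/4}$ and applying Property 1 completes the proof. ∎

*Proof of Theorem 1.* Lemma 1 with $d\le4m$ gives (a) and the first bound in (c). In (d), $\mathcal P$ is a product of $m$ centrally symmetric polytopes, one for each coordinate. Apply Lemma 1 to each factor, with $d\le4$. The first bound in (b) follows from Lemma 3, since every pair in $\mathcal R$ has $b_1,b_{p-1}\in\mathcal Q$.

For the bounds in terms of $p$, use the rule
$$b_i=\ell(i/p)+\psi_\nu(i)v+\psi_\nu(p-i)\bar v .$$
Let $z\in\mathcal R$. By Property 2 and Lemma 2, the velocity difference points lie in $17\mathcal V$ and the input difference points lie in $(15p/\nu)\mathcal U$. If $\nu=1$, every $b_i$ is either determined by $z$ or lies on the chord, so it belongs to $\mathcal Q$. The loss is then at most $15p$.

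Finally, let $\mathcal Q=-\mathcal Q$ and $p\ge4$, and take $\nu=\sqrt p/2$. We have $v/p=b_1-\ell(1/p)\in2\mathcal Q$, and likewise for $\bar v$. Hence $b_i\in(1+4\sqrt p)\mathcal Q$, and the loss is at most $30\sqrt p$. For $p=3$ the loss is $1$. ∎

Lemma 3 does not require the admissible trajectory to be a polynomial. At high order, the same rule therefore competes with all trajectories.

**Corollary 1.** *Let $\gamma=2$ and let the constraints be separated, with $\mathcal Q$ translated as before Lemma 2. If $\mathcal V\subseteq p\mathcal Q$, then $z/(90m^{3/4})\in\mathcal R_\Lambda$ for the rule of Lemma 3 and the boundary pair $z$ of every admissible trajectory.*

*Proof.* The points $b_1$ and $b_{p-1}$ lie in $\mathcal Q+\mathcal V/p\subseteq2\mathcal Q$. ∎

## V. Limits of Affine Interpolation

We now show that the growth rates in Theorem 1 cannot be improved.

**Theorem 2.** *Let $\gamma=2$, $m\ge2$ and $p\ge3$. For each statement below, there are constraints satisfying Assumption 1 for which it holds.*

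- *(a) If $p\ge5$, then $\lambda^*\ge\lfloor m/2\rfloor/5$.*
- *(b) If $p\ge m^{3/2}$, then $\lambda^*\ge m^{3/4}/130$, with separated constraints and a simplex as workspace.*
- *(c) $\lambda^*\ge\sqrt{\min(m,p)}/49$, with separated constraints and a parallelotope as workspace.*
- *(d) If $m\ge3p^2$, then $\lambda^*\ge p/28800$, with separated constraints.*

*In (b)–(d), the velocity set is $\mathcal V=[-1,1]^m$.*

Each example exhibits connectable pairs with opposite signs, and uses the fact that an affine rule must respond oppositely to them. The use of constraints $|c|\le f$ for this purpose is familiar from adjustable robust optimization [8].

**Lemma 4.** *Suppose that $z_0+\alpha^{-1}\mathcal R\subseteq\mathcal R_\Lambda$. Let $Z$ be an affine map from a vector space to $\mathbb R^{2n}$ with $Z(\pm\xi_j)\in\mathcal R$ for $j=1,\dots,N$. Write the curve with control points $\Lambda(z_0+\alpha^{-1}Z(\xi))$ as $q^\circ(t)+L(t)\xi$, with $L(t)$ linear, and put $q_j=L\xi_j$. Then:*

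1. *The curve $q^\circ$ is admissible, and $q_j$ has boundary pair $\alpha^{-1}(Z(\xi_j)-Z(0))$.*
2. *The input of $q_j$ lies in $\mathcal U$. Any linear function $c$ of the state with $|c|\le1$ on $\mathcal C$ satisfies $c(q_j)\le1$ at all times.*
3. *If $c,f$ are linear functions of the state with $|c|\le f$ on $\mathcal C$, then $c(q_j)\le f(q^\circ)$ at all times.*

*Proof.* The curves $q^\circ\pm q_j$ are admissible. Their average is $q^\circ$ and half their difference is $q_j$, which gives the first two claims. For the third, add the inequalities $(f-c)(q^\circ+q_j)\ge0$ and $(f+c)(q^\circ-q_j)\ge0$. ∎

We will also use the stopping distance inequality. For $0\le t_*\le1$,
$$\theta(0)=0,\quad\dot\theta(0)=Mt_*,\quad|\ddot\theta|\le M\quad\Longrightarrow\quad\theta(t_*)\ge Mt_*^2/2. \tag{4}$$

### A. The Double Integrator

The main example obstructs affine rules in position and in input at once. One set of vectors will have no good linear lifting to the input cube and no good affine lifting to the workspace. Inequality (4) then combines the two obstructions.

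Let $N\ge4$ be a power of two with $5N/2\le m$. Let $S$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric with entries $\pm1$, and satisfies $S^2=NI$ and $\operatorname{tr}S=0$. As in [11], we use the orthogonal projection
$$\Pi=\tfrac12\big(I+S/\sqrt N\big),$$
which has rank $N/2$. Put $a_j=Se_j$ and $\xi_j=\sqrt N\,\Pi e_j$. Then
$$\Pi a_j=\xi_j,\qquad\|\xi_j\|_\infty\le\sqrt N,\qquad\|a_j-\xi_j\|_\infty\le\sqrt N. \tag{5}$$

Write $q=(y,g,f,o)$ with $y,f\in\mathbb R^N$, $g\in\mathbb R^{N/2}$, and $o$ the remaining coordinates. Let $G$ be an isometry from $\mathbb R^{N/2}$ onto $\ker\Pi$. With $\rho=1/(240N)$ and a small $\varepsilon>0$, define new linear coordinates on $\mathbb R^m$ by
$$c=\frac{\Pi y+Gg/\varepsilon}\rho,\qquad\varphi=\frac f\varepsilon,\qquad s=(G^\top y,\,o).$$
The two workspaces are
$$\mathcal Q_\square=\{\|c\|_\infty\le1,\ \|\varphi\|_\infty\le1,\ \|s\|_\infty\le1\},$$
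$$\mathcal Q_\triangle=\Big\{|c_l|\le\varphi_l\ \ \forall l,\quad s_k\ge-1\ \ \forall k,\quad\sum_l\varphi_l+\frac1{2m}\sum_k(s_k+1)\le3\sqrt N\Big\}.$$
The first is a parallelotope. The second is a simplex, as can be seen in the coordinates $\varphi_l\pm c_l$ and $s_k+1$.

Let $q_*$ be the point with $c=0$ and $s=0$, where $\varphi=0$ for $\mathcal Q_\square$ and $\varphi=N^{-1/2}\mathbf 1$ for $\mathcal Q_\triangle$. Put $\kappa=1/(120\sqrt N)$. For $\xi$ in the range of $\Pi$, let $Z(\xi)$ be the boundary pair
$$q(0)=q(1)=q_*,\qquad\dot q(0)=(\kappa\xi,0,0,0),\qquad\dot q(1)=0 .$$

**Lemma 5.** *Assume $p\ge2N$ for $\mathcal Q_\square$, or $p\ge2N^{3/2}$ for $\mathcal Q_\triangle$. If $\varepsilon$ is small enough, then $Z(\pm\xi_j)\in\mathcal R$ for all $j$.*

*Proof.* We give control points for $Z(\xi_j)$. Negating their $y$ and $g$ components gives control points for $Z(-\xi_j)$.

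Take a fast and a slow braking profile,
$$h_i=\kappa\,\psi_{p/(4\sqrt N)}(i),\qquad\bar h_i=\kappa\,\psi_{p/4}(i).$$
Both parameters are in the range allowed by Property 2, and $0\le h_i\le\rho$. Set $o_i=0$ and
$$y_i=h_ia_j-\bar h_i(a_j-\xi_j).$$
Then $y_1=\kappa\xi_j/p$ and $\Pi y_i=h_i\xi_j$. By Property 2 and (5), the input difference points of $y$ have maximum norm at most
$$60\kappa\sqrt N+60\kappa\cdot\sqrt N=1 .$$
Also $\|s_i\|_\infty\le|h_i-\bar h_i|\sqrt N\le1$.

Let $w=a_j$ for $\mathcal Q_\square$ and $w=\sqrt Ne_j$ for $\mathcal Q_\triangle$. In both cases $\Pi w=\xi_j$. Set $g_0=g_1=0$, and for $i\ge2$ choose $g_i$ with $Gg_i=\varepsilon h_i(I-\Pi)w$. The control points of $c$ are then
$$0\quad(i=0),\qquad\frac{2\sqrt N}p\,\xi_j\quad(i=1),\qquad\frac{h_i}\rho\,w\quad(i\ge2).$$
The one at $i=1$ has maximum norm at most $2N/p$, and those at $i=p-1,p$ vanish.

For $\mathcal Q_\square$, take $\varphi=0$ throughout. For $\mathcal Q_\triangle$, take $\varphi=N^{-1/2}\mathbf 1+\sqrt Ne_j$ at the indices $2\le i\le p-2$, and $\varphi=N^{-1/2}\mathbf 1$ at the others. By the assumption on $p$, all control points lie in the workspace. They have boundary pair $Z(\xi_j)$.

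The components $g$ and $f$ are proportional to $\varepsilon$, so they meet the input bound when $\varepsilon$ is small. The last velocity difference point is zero, and each of the $p-1$ increments between velocity difference points has maximum norm at most $1/(p-1)$. These points therefore lie in $[-1,1]^m$, and Property 1 applies. ∎

**Lemma 6.** *Under the assumptions of Lemma 5, $\lambda^*\ge(N/480)^{1/2}$ for $\mathcal Q_\square$, and $\lambda^*\ge(N^{3/2}/1440)^{1/2}$ for $\mathcal Q_\triangle$.*

*Proof.* Suppose that $z_0+\alpha^{-1}\mathcal R\subseteq\mathcal R_\Lambda$, and apply Lemma 4. Let $Y(t)$ and $C(t)$ be the $N\times N$ matrices whose $j$th columns are the $y$ and $c$ coordinates of $q_j(t)$. Since $q_j=\sqrt NL\Pi e_j$, we have $Y=Y\Pi$ and $C=C\Pi$. The definition of $c$ gives $\Pi C=\Pi Y/\rho$. Consequently,
$$\theta:=\operatorname{tr}Y=\operatorname{tr}(\Pi Y)=\rho\operatorname{tr}(\Pi C)=\rho\operatorname{tr}C. \tag{6}$$

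The initial conditions are $Y(0)=0$ and $\dot Y(0)=\kappa\sqrt N\,\Pi/\alpha$. Hence $\theta(0)=0$ and $\dot\theta(0)=N/(240\alpha)$. Every entry of $\ddot Y$ lies in $[-1,1]$, so $|\ddot\theta|\le N$. By (4), at time $t_*=1/(240\alpha)$,
$$\theta(t_*)\ge\frac N{115200\,\alpha^2}. \tag{7}$$

For $\mathcal Q_\square$, Lemma 4 gives $C_{jj}\le1$. By (6), $\theta\le\rho N=1/240$.

For $\mathcal Q_\triangle$, it gives $C_{jj}\le\varphi_j(q^\circ)$. The curve $q^\circ$ is admissible and does not depend on $j$, so $\operatorname{tr}C\le3\sqrt N$. By (6), $\theta\le1/(80\sqrt N)$.

Comparing each bound with (7) proves the lemma. ∎

*Proof of Theorem 2.* Since $\lambda^*\ge1$, we may ignore cases where the claimed bound is at most $1$.

For (b), let $N$ be the largest power of two not exceeding $2m/5$. Then $N>m/5$ and $p\ge2N^{3/2}$, and Lemma 6 applies to $\mathcal Q_\triangle$. For (c), let $N$ be the largest power of two not exceeding $2\min(m,p)/5$, and use $\mathcal Q_\square$.

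For (a), let $N=\lfloor m/2\rfloor$ and $q=(y,f,o)$ with $y,f\in\mathbb R^N$. Define $\mathcal C$ by
$$|\dot y_l|\le f_l\ \ \forall l,\qquad\sum_lf_l\le\varepsilon,\qquad\|x\|_\infty\le1 .$$
Start at the origin. Give $\dot y$ the difference points $\pm\varepsilon e_j$ for $2\le i\le p-3$, and give $f$ the control points $\varepsilon e_j$ for $2\le i\le p-2$. Set all remaining points of $\dot y$, $f$ and $o$ to zero.

The $i$th degree-$p$ control point of $\dot y$ is a convex combination of its difference points $i-1$ and $i$. This curve therefore belongs to $\mathcal P$ when $\varepsilon$ is small. Its boundary data are zero except for $y(1)=\pm\varepsilon(1-4/p)e_j$. Lemma 4 with $\xi_j=e_j$ gives $\dot y_j(q_j)\le f_j(q^\circ)$. Integrating and summing over $j$ yields
$$N\varepsilon(1-4/p)/\alpha\le\varepsilon,$$
so $\alpha\ge N/5$.

For (d), take $p$ blocks of coordinates $(y^k,f^k,\sigma^k)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, and confine any unused coordinates to $[-1,1]$. Define the workspace by
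$$|y^k_l|\le f^k_l/\varepsilon,\qquad\sum_lf^k_l/\varepsilon\le\sigma^k/p,\qquad\sum_k\sigma^k\le p .$$
Fix $k$ and $j$, and set all other blocks to zero. In block $k$, use the control points
$$\sigma^k=p,\qquad y^k=\pm\tfrac1{60}\psi_{p/4}(i)\,e_j,\qquad f^k/\varepsilon=\tfrac1{2p}\mathbf 1+\tfrac12e_j\,[\,2\le i\le p-2\,],$$
where the bracket is an indicator. For small $\varepsilon$, these lie in $\mathcal P$ by Properties 1 and 2; the velocity bound follows as in Lemma 5. For fixed $k$, the boundary pair depends on $\pm e_j$ only through $\dot y^k(0)=\pm e_j/60$.

Suppose that $z_0+\alpha^{-1}\mathcal R\subseteq\mathcal R_\Lambda$. Since $0\in\mathcal R$, both states of $z_0$ lie in $\mathcal C$. Hence, for some $k$, both of their $\sigma^k$ coordinates are at most $2$. Apply Lemma 4 to this block. The two end values of $\sigma^k(q^\circ)$ are at most $2+p/\alpha$, and the input bound gives $\sigma^k(q^\circ)\le3+p/\alpha$ throughout.

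By (4), $y^k_j(q_j)\ge1/(7200\alpha^2)$ at time $1/(60\alpha)$. Summing the inequalities $y^k_j(q_j)\le f^k_j(q^\circ)/\varepsilon$ over $j$ gives
$$\frac p{7200\,\alpha^2}\le\frac3p+\frac1\alpha .$$
Either $\alpha\ge p$, or the right side is at most $4/\alpha$. In both cases $\alpha\ge p/28800$. ∎

**Remark 1.** These proofs use only that the curves selected by the rule are admissible and depend affinely on the boundary pair. Refining the control point test, or replacing it by an exact one, therefore does not remove the loss. Neither does affine steering by splines or nonpolynomial curves. Together with Corollary 1, this shows that $3/4$ is also the sharp exponent for affine steering among all admissible trajectories.

**Remark 2.** All curves in Lemma 5 end at rest at $q_*$. Reversing time, the bounds in (b) and (c) hold for the single forward reachable set $\mathcal F(x_0)$ with $x_0=(q_*,0)$, even if the rule is designed for that initial state.

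### B. Other Integrator Chains

Lemma 3 relies on the fact that unforced motions of a double integrator are chords, which stay in the workspace whenever their endpoints do. Longer chains have curved unforced motions, and the saving disappears.

**Theorem 3.** *Under Assumption 1, let the constraints be separated. If $\gamma=1$, then $\lambda^*=1$. If $\gamma\ge3$, then $\lambda^*\le2\gamma m$. Moreover, for $\gamma\ge3$, $m\ge2$ and $p\ge\gamma m$, there are separated constraints with $\lambda^*\ge\lfloor m/2\rfloor/8$.*

*Proof.* For $\gamma=1$, use the chord. Its control points lie in $\mathcal Q$, and its velocity is an average of inputs in $\mathcal U$. The upper bound for $\gamma\ge3$ is Lemma 1.

For the lower bound, let $N=\lfloor m/2\rfloor$ and $q=(y,f,o)$ with $y,f\in\mathbb R^N$. Take the workspace
$$|y_l|\le Nf_l/\varepsilon\ \ \forall l,\qquad\sum_lf_l\le\varepsilon,\qquad\|o\|_\infty\le1,$$
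and let each $\mathcal V_k$ be a sufficiently large cube. Consider $y(t)=\pm Nt(1-t)e_j$ and $o=0$, and give $f$ the control points
$$f/\varepsilon=\tfrac1{2N}\mathbf 1+\tfrac12e_j\,[\,\gamma\le i\le p-\gamma\,].$$
The control points of $t(1-t)$ are $i(p-i)/(p(p-1))$. They are at most $1/2$, and at most $(\gamma-1)/(p-1)\le1/(2N)$ outside the indicated range. The input of $y$ is zero, so these curves belong to $\mathcal P$ for small $\varepsilon$. Their boundary pairs are affine in $\pm e_j$, because the first and last $\gamma$ control points of $f$ do not depend on $j$.

Apply Lemma 4 with $\xi_j=e_j$. The function $y_j(q_j)$ has Taylor polynomial $Nt(1-t)/\alpha$ of degree $\gamma-1$ at zero, and its $\gamma$th derivative is bounded by $1$. At $t=1/2$, therefore,
$$\frac N{4\alpha}-1\le y_j(q_j)\le\frac{Nf_j(q^\circ)}\varepsilon .$$
Averaging over $j$ gives $N/(4\alpha)-1\le1$, so $\alpha\ge N/8$. ∎

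## VI. Conclusion

We quantified what Bézier reachable polytopes give up by selecting one curve affinely, for integrator chains with box inputs and exact tracking. The pseudoinverse can have unbounded loss in one dimension, while a suitable rule has loss at most $2$ for a double integrator with axis-aligned box limits and symmetric velocity bounds. For an arbitrary workspace, the best rule for the double integrator under separated constraints has worst-case loss $\Theta(m^{3/4})$.

The lower bounds concern growth with dimension. Their constants are not optimized, and they say nothing about planar or spatial models, for which Lemma 1 is the useful estimate. For asymmetric workspaces we determined the loss when $m\ge3p^2$ and when $p\ge m^{3/2}$; the orders in between remain open. We also leave open how quickly the loss falls when the decision layer may choose among several affine rules.
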